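# Arithmetic structure of the stabilizing speeds of a fast hyperbolic PDE coupled with a slow ODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of fast linear transport equations coupled with a slow linear ODE is known to be exponentially stable when its reduced order and boundary-layer systems are, provided that the transport is fast enough. Both the stability of the boundary-layer system and the meaning of "fast enough" depend on the ratios of the speeds, and this paper studies that dependence. We prove that, for almost every boundary matrix, the transit times making the boundary-layer system exponentially stable form a finite union of cones defined by integer linear relations. For every boundary matrix, their closure is such a union. We then show that the singular perturbation threshold is uniform over the stabilizing speeds, for every coupling with a stable reduced order system, if and only if the stabilizing set is closed. For matrices with algebraic entries, we describe the commensurate stabilizing speeds by finitely many linear relations and congruences, and we prove that the existence of stabilizing speeds is decidable. The case of two transport equations is solved explicitly.

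## I. INTRODUCTION

Transport phenomena interacting through the boundary with a finite-dimensional device arise in models of gas flows, open channels, and dynamic boundary controllers [1], [2]. The transport is often much faster than the device. The singular perturbation method [3] then replaces the coupled system by a *reduced order system*, which describes the slow motion, and a *boundary-layer system*, which describes the fast one.

We are interested here in the system

$$
\begin{cases}
\dot z(t)=Az(t)+By(1,t), & t>0,\\
\varepsilon y_t(x,t)+\Lambda y_x(x,t)=0, & x\in(0,1),\ t>0,\\
y(0,t)=G_1y(1,t)+G_2z(t), & t>0,
\end{cases}\tag{1}
$$

where $z(t)\in\mathbb R^n$, $y(x,t)\in\mathbb R^m$, $\varepsilon>0$, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with $\lambda_j>0$. All matrices are real, and $I_m-G_1$ is assumed to be invertible throughout. The system depends on $\varepsilon$ and $\Lambda$ only through the vector $\tau$ of *transit times* $\tau_j=\varepsilon/\lambda_j$.

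Tang and Mazanti [2] proved that (1) is exponentially stable for small $\varepsilon$ if the reduced order system is exponentially stable and $G_1$ satisfies a Lyapunov inequality. Arias, Marx, and Mazanti [4] replaced this inequality by exponential stability of the boundary-layer system, and showed by an example with $\lambda_1/\lambda_2=2$ that their assumption is strictly weaker. Feasibility of the inequality of [2] does not depend on the speeds, whereas the assumption of [4] does. This raises two questions. Given $G_1$, to which speeds does the theorem of [4] apply? Is there a single bound on the transit times under which it applies to all of them?

Unless all speeds are stabilizing, the Hale–Silkowski criterion [5], [6] confines the stabilizing transit times to the union of all rational hyperplanes, which is a dense set. We show that, for almost every $G_1$, finitely many integer relations describe them exactly. We also characterize the matrices $G_1$ for which the second question has a positive answer for every coupling. For algebraic matrices, including the exceptional ones, we describe all commensurate stabilizing speeds. As an application, the matrix in the example of [4] is stabilized by exactly three ratios, $\lambda_1/\lambda_2\in\{1,2,3\}$.

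Our approach is to express the absence of unstable poles as the vanishing of a Mahler measure. This allows us to borrow two ideas from number theory. The first is the limit theorem of Boyd and Lawton [7], [8], together with a descent over subtori of the kind used by Smyth [9]. The second is the separation of cyclotomic from non-cyclotomic common roots of sparse polynomials, as in [10].

Section II collects definitions and the results we use. The main results are stated and proved in Section III and compared with known criteria in Section IV. Section V treats the case $m=2$, and Section VI contains concluding remarks.

*Notation.* We set $\mathbb R^m_+=(0,\infty)^m$, $\mathbf 1=(1,\dots,1)$, and $\mathbb T=\{t\in\mathbb C:|t|=1\}$. Closures of subsets of $\mathbb R^m_+$ are taken in $\mathbb R^m_+$. Products and exponentials of vectors are componentwise, $k\cdot\tau$ is the scalar product, and $t^a=(t^{a_1},\dots,t^{a_m})$ for a scalar $t$ and $a\in\mathbb Z^m$. For an integer matrix $L$, the vector $w^L$ has entries $\prod_l w_l^{L_{jl}}$. An integer vector is *primitive* if the greatest common divisor (gcd) of its entries is $1$. Compact tori carry their Haar probability measure. The spectral radius is denoted by $\rho$.

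## II. PRELIMINARIES

### A. Subsystems and exponential stability

For $w\in\mathbb C^m$, let

$$
P(w)=\det(I_m-G_1\operatorname{diag}w),\qquad H(w)=B\operatorname{diag}(w)\,(I_m-G_1\operatorname{diag}w)^{-1}G_2 .
$$

The real polynomial $P$ has degree at most one in each variable, with $P(0)=1$ and $P(\mathbf 1)\neq0$. The reduced order system is

$$
\dot{\bar z}=(A+H(\mathbf 1))\bar z,\tag{2}
$$

and the boundary-layer system, written in the original time scale, is

$$
\operatorname{diag}(\tau)\,\bar y_t+\bar y_x=0,\qquad \bar y(0,t)=G_1\bar y(1,t).\tag{3}
$$

The *poles* of (3) are the roots of $\Delta_{\rm bls}(s,\tau)=P(e^{-s\tau})$. With $E=\operatorname{diag}(e^{-s\tau})$, those of (1) are the roots of

$$
\Delta_{\rm full}(s,\tau)=\det\begin{bmatrix}sI_n-A&-BE\\-G_2&I_m-G_1E\end{bmatrix}
=P(e^{-s\tau})\det\big(sI_n-A-H(e^{-s\tau})\big),\tag{4}
$$

where the last equality holds when $P(e^{-s\tau})\ne0$. Each of these systems is exponentially stable, with the $L^2$ norm for the PDE, if and only if the supremum of the real parts of its poles is negative [1, Theorems 3.5 and 3.14].

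Let $\alpha(\tau)\in[-\infty,\infty)$ be this supremum for (3). Our object of study is the *stabilizing set*

$$
\mathcal S=\{\tau\in\mathbb R^m_+:\alpha(\tau)<0\}.
$$

It depends only on $G_1$. It is invariant under positive scalings, since $\alpha(r\tau)=\alpha(\tau)/r$.

### B. Resonance cones

A subspace $V\subset\mathbb R^m$ is *rational* if it is spanned by integer vectors. In that case $T_V=\{e^{i\theta}:\theta\in V\}$ is a compact torus. We write $T_a$ for $T_{\mathbb Ra}$.

**Definition II.1.** A *resonance cone* is a nonempty set of the form $V_+=V\cap\mathbb R^m_+$, where $V$ is a rational subspace.

Let $V(\tau)$ be the smallest rational subspace containing $\tau$. By Kronecker's theorem, $\{e^{-i\omega\tau}:\omega\in\mathbb R\}$ is dense in $T_{V(\tau)}$. Rational points are dense in every resonance cone $V_+$, and $V_+$ also contains points with $V(\tau)=V$. The following facts are classical [5], [6], and we recall their proof.

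**Lemma II.2.** *The function $\alpha$ is lower semicontinuous in $(\tau,G_1)$. Moreover, for $\tau\in\mathbb R^m_+$ and $V=V(\tau)$, the following hold.*

1. *$P(\zeta e^{-s\tau})\neq0$ whenever $\zeta\in T_V$ and $\operatorname{Re}s>\alpha(\tau)$.*
2. *The restriction of $\alpha$ to $V_+$ is continuous at $\tau$.*
3. *If (1) is exponentially stable, then $\tau\in\mathcal S$.*

*Proof.* The functions $s\mapsto P(\zeta e^{-s\tau})$ tend to $1$ as $\operatorname{Re}s\to+\infty$, so none vanishes identically. Hurwitz's theorem gives the lower semicontinuity. It also gives 1), because for $\zeta\in T_V$ these functions are locally uniform limits of vertical translates of $\Delta_{\rm bls}(\cdot,\tau)$.

Let $r_0>\alpha(\tau)$. For $\tau'$ close to $\tau$, we have $P(\zeta e^{-r\tau'})\ne0$ for all $\zeta\in T_V$ and $r\ge r_0$. This follows from $P(0)=1$ for large $r$, and from 1) and compactness for the other $r$. If also $\tau'\in V$, then $\alpha(\tau')\le r_0$, which proves 2).

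Finally, take $\omega_k\to\infty$ with $e^{-i\omega_k\tau}\to\mathbf 1$. Then $(s+i\omega_k)^{-n}\Delta_{\rm full}(s+i\omega_k,\tau)\to\Delta_{\rm bls}(s,\tau)$ locally uniformly, and Hurwitz's theorem gives 3). ∎

By 2), a resonance cone that meets $\mathcal S$ contains an integer point of $\mathcal S$.

### C. Results from analysis and number theory

The first result below is needed for all our theorems. The other three are used only for algebraic matrices.

**(R1)** (Turán–Nazarov inequality [11].) If a polynomial $p(t)=\sum_j c_jt^{k_j}$, with distinct exponents, has at most $N+1$ terms, and $X\subset\mathbb T$ has measure $|X|>0$, then $\sum_j|c_j|\le(14/|X|)^N\sup_X|p|$.

**(R2)** (Bombieri, Masser, and Zannier [12]; see [13, Theorem 2.2].) Let $F_1,F_2$ be coprime Laurent polynomials in $d$ variables with algebraic coefficients. There is a computable $K$ with the following property. If $b\in\mathbb Z^d$ and $F_1(t^b)=F_2(t^b)=0$ for some $t\neq0$ that is not a root of unity, then $k\cdot b=0$ for some $k\in\mathbb Z^d$ with $0<|k|_\infty\le K$.

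**(R3)** (Laurent [14].) The zeros of $P$ whose coordinates are all roots of unity are covered by finitely many *torsion cosets* contained in $\{P=0\}$. These have the form $\{w\in(\mathbb C\setminus\{0\})^m:w^L=e^{2\pi ir}\}$, with $L$ an integer matrix and $r$ a rational vector. They can be computed when $P$ has algebraic coefficients [15].

**(R4)** (Bel'tyukov, Lipshitz; see [16].) It is decidable whether a finite system of equations, inequalities, and divisibility relations between affine forms with integer coefficients has an integer solution.

## III. MAIN RESULTS

Our first result describes the stabilizing set.

**Theorem III.1.** *For every $G_1$, there exist $c>0$ and a finite, possibly empty, family of resonance cones $C_1,\dots,C_\ell$ with the following properties.*

1. *One has $\alpha\le0$ on $C_1\cup\dots\cup C_\ell$, and $\alpha(\tau)\ge c/|\tau|_1$ for every other $\tau\in\mathbb R^m_+$.*
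2. *For each $j$, the set $\mathcal S\cap C_j$ is empty or dense in $C_j$. Hence the closure of $\mathcal S$ is a finite union of resonance cones.*
3. *If $G_1$ lies outside a fixed set of Lebesgue measure zero, then $\mathcal S=C_1\cup\dots\cup C_\ell$.*

The second result says when the singular perturbation threshold is uniform. The ratios of the speeds are not required to be bounded.

**Theorem III.2.** *For every $G_1$, the following assertions are equivalent.*

- *(a) $\mathcal S$ is closed in $\mathbb R^m_+$.*
- *(b) $\mathcal S$ is a finite union of resonance cones.*
- *(c) For all $n,A,B,G_2$ and $\nu>0$ such that the eigenvalues of $A+H(\mathbf 1)$ lie in $\{\operatorname{Re}s<-\nu\}$, there is $\delta>0$ such that the poles of (1) lie in this half-plane for all $\tau\in\mathcal S$ with $|\tau|_1\le\delta$.*
- *(d) For $n=1$ and all $A,B,G_2$ such that (2) is exponentially stable, there is $\delta>0$ such that (1) is exponentially stable for all $\tau\in\mathcal S$ with $|\tau|_1\le\delta$.*

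Together with Lemma II.2, these theorems determine the stability region of the full system near $\tau=0$.

**Corollary III.3.** *For almost every $G_1$ and all $A,B,G_2$ such that (2) is exponentially stable, there is $\delta>0$ such that, for $|\tau|_1\le\delta$, system (1) is exponentially stable if and only if $\tau\in C_1\cup\dots\cup C_\ell$.*

Example V.3 shows that $\mathcal S$ need not be closed. The last result covers such exceptional matrices as well, provided that their entries are algebraic. By scaling, commensurate transit times may be taken to be integers.

**Theorem III.4.** *Assume that $G_1$ has algebraic entries. One can compute*

- *a finite union $\mathcal G$ of sets, each of which is a resonance cone with finitely many rational hyperplanes removed, and*
- *finitely many integer matrices $L_j$, integer vectors $v_j$, and positive integers $N_j$,*

*such that $a\in\mathbb Z^m$ belongs to $\mathcal S$ if and only if $a\in\mathcal G$ and*

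$$
\frac{L_ja}{\gcd(L_ja)}\not\equiv v_j \pmod{N_j}\quad\text{for every $j$ with }L_ja\neq0.\tag{5}
$$

*Moreover, there is an algorithm that, given such a $G_1$, decides whether $\mathcal S$ is nonempty and whether the assertions of Theorem III.2 hold.*

### A. Proof of Theorem III.1

To a resonance cone $V_+$ we attach the logarithmic Mahler measure

$$
\mathfrak m(V)=\int_{T_V}\log|P(\zeta)|\,d\zeta .
$$

We will show that $V_+$ produces no pole with positive real part when $\mathfrak m(V)=0$. When $\mathfrak m(V)>0$, it produces such poles everywhere outside finitely many smaller cones.

**Lemma III.5.** *Let $V_+$ be a resonance cone and $a\in V_+\cap\mathbb Z^m$.*

1. *$\mathfrak m(V)\ge0$, with equality if and only if $P(\zeta t^a)\ne0$ for all $\zeta\in T_V$ and $|t|<1$.*
2. *$\mathfrak m(\mathbb Ra)\le|a|_1\max\{\alpha(a),0\}$.*
3. *If $\mathfrak m(V)=0$, then $\alpha\le0$ on $V_+$, and $\tau\in V_+$ belongs to $\mathcal S$ if and only if $P$ has no zero on $T_{V(\tau)}$.*

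*Proof.* For $t\in\mathbb T$, multiplication by $t^a$ preserves the measure of $T_V$. Averaging over $t$ and applying Jensen's formula, with $P(0)=1$, gives

$$
\mathfrak m(V)=\int_{T_V}J(\zeta)\,d\zeta,\qquad J(\zeta)=\sum_{|t|<1,\ P(\zeta t^a)=0}\log\frac1{|t|},\tag{6}
$$

where roots are counted with multiplicity. The set $\{J>0\}$ is open by Hurwitz's theorem, which proves 1).

Jensen's formula also gives $\mathfrak m(\mathbb Ra)=J(\mathbf 1)$. This sum has at most $|a|_1$ terms. Writing $t=e^{-s}$ shows that each is at most $\alpha(a)$, which proves 2).

If $\mathfrak m(V)=0$, then 1) gives $\alpha\le0$ at every integer point of $V_+$. Scaling and lower semicontinuity extend this to $V_+$. If $\tau\in\mathcal S$, then $P$ has no zero on $T_{V(\tau)}$ by Lemma II.2. Conversely, if $P$ has no zero on this compact set, then $\Delta_{\rm bls}(\cdot,\tau)$ has no zero in some strip around the imaginary axis, so $\alpha(\tau)<0$. ∎

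The next proof adapts Lawton's argument [8].

**Lemma III.6.** *Let $V_+$ be a resonance cone with $\mathfrak m(V)\ge\mu>0$. There is $K$ such that every $\tau\in V_+$ satisfies $|\tau|_1\alpha(\tau)\ge\mu/4$, unless*

$$
k\cdot\tau=0\quad\text{for some }k\in\mathbb Z^m\setminus V^\perp\text{ with }|k|_\infty\le K.\tag{7}
$$

*Proof.* Let $N=2^m-1$ and choose $\eta>0$ with $14N\eta^{1/N}\le\mu/4$. The function $\varphi=\log\max\{|P|,\eta\}$ is Lipschitz on $\mathbb T^m$. Hence one of its Fejér means $\psi$, with frequencies $|k|_\infty\le K$, satisfies $|\varphi-\psi|\le\mu/4$.

Let $a\in V_+$ be an integer vector for which (7) fails. The polynomial $P(t^a)$ has constant term $1$ and at most $N+1$ terms. By (R1), the set $X_r=\{t\in\mathbb T:|P(t^a)|<r\}$ has measure at most $14r^{1/N}$. Therefore

$$
\int_{T_a}\varphi-\mathfrak m(\mathbb Ra)=\int_0^\eta|X_r|\,\frac{dr}r\le\frac\mu4 .
$$

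A frequency of $\psi$ is orthogonal to $a$ if and only if it is orthogonal to $V$. So $\psi$ has the same mean on $T_a$ and on $T_V$, and

$$
\mathfrak m(\mathbb Ra)\ge\int_{T_V}\varphi-\frac{3\mu}4\ge\mathfrak m(V)-\frac{3\mu}4\ge\frac\mu4 .
$$

Lemma III.5 gives $|a|_1\alpha(a)\ge\mu/4$. By scaling, the same holds for the rational points of $V_+$ at which (7) fails.

Any $\tau\in V_+$ at which (7) fails is a limit of such rational points lying in $V(\tau)$, because (7) involves finitely many hyperplanes. Assertion 2) of Lemma II.2 concludes the proof. ∎

To study $\mathcal S$ inside a cone, we introduce coordinates. Let the columns of $U\in\mathbb Z^{m\times d}$ form a basis of the lattice $V\cap\mathbb Z^m$. Then $u\mapsto u^U$ maps $\mathbb T^d$ onto $T_V$. Define the Laurent polynomials

$$
F_V(u)=P(u^U),\qquad F_V^*(u)=F_V(u_1^{-1},\dots,u_d^{-1}).
$$

We have $F_V(t^b)=P(t^{Ub})$ for $b\in\mathbb Z^d$. Since $P$ is real, $F_V^*=\overline{F_V}$ on $\mathbb T^d$.

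**Lemma III.7.** *If $V_+$ meets $\mathcal S$, then $F_V$ and $F_V^*$ are coprime. If in addition $\mathfrak m(V)=0$, then $\mathcal S\cap V_+$ is dense in $V_+$.*

*Proof.* Pick a primitive integer vector $a=Ub\in V_+\cap\mathcal S$, and give the variable $u_j$ the weight $b_j$. The entries of $u^U$ then have the positive weights $a_1,\dots,a_m$. Thus the part of lowest weight of $F_V$ and the part of highest weight of $F_V^*$ both equal $1$.

Parts of extreme weight are multiplicative, and the Laurent polynomials dividing $1$ are the monomials. Hence both extreme parts of a common factor $Q$ are monomials. If $Q$ is not itself a monomial, their weights differ, so $Q(t^b)$ has a root $t_0\ne0$. Then $t_0$ and $1/t_0$ are both roots of $P(t^a)$. One of them lies in the closed unit disk, contradicting $a\in\mathcal S$. This proves coprimality.

Assume now that $\mathfrak m(V)=0$. It suffices to approximate every integer point $a'\in V_+$ not parallel to $a$ by points of $\mathcal S\cap V_+$. Let $W=\operatorname{span}\{a,a'\}$. By the first part, $F_W$ and $F_W^*$ are coprime. As they have two variables, they have finitely many common zeros. So $Z=\{\zeta\in T_W:P(\zeta)=0\}$ is finite.

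Let $N\geq1$ be a common multiple of the orders of the elements of finite order in $Z$, and set $a^{(j)}=a+jNa'$ for $j\ge1$. The integer $g=\gcd(a^{(j)})$ is coprime to $N$, since $a$ is primitive. Suppose that $\zeta\in Z$ has finite order and lies on $T_{a^{(j)}}$. The map $t\mapsto t^{a^{(j)}/g}$ is injective, so $\zeta=t^{a^{(j)}/g}$ with $t^N=1$. Write $t=t_1^g$ with $t_1^N=1$. Then $\zeta=t_1^{a^{(j)}}=t_1^a$, again contradicting $a\in\mathcal S$.

An element of infinite order lies on at most one of the circles $T_{a^{(j)}}$, because any two of them intersect in a finite group. Hence $T_{a^{(j)}}$ misses $Z$ for all large $j$, and then $a^{(j)}\in\mathcal S$ by Lemma III.5. Since $a^{(j)}/(jN)\to a'$, the proof is complete. ∎

*Proof of Theorem III.1.* Start with $V=\mathbb R^m$. If $\mathfrak m(V)=0$, add $V_+$ to the list of cones $C_j$. Otherwise, apply Lemma III.6 and repeat the procedure with each subspace $V\cap k^\perp$ from (7) that meets $\mathbb R^m_+$. Each step creates finitely many subspaces of smaller dimension, so the procedure terminates. Lemmas III.5 and III.6 give 1), where $c$ is the least of the constants $\mu/4$ encountered, if there are any. Lemma III.7 gives 2).

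For 3), fix a resonance cone $V_+$ and a point $\tau\in V_+$ with $V(\tau)=V$. If $\mathfrak m(V)=0$ and $V_+\not\subset\mathcal S$, then Lemma III.5 shows that $P$ has a zero on $T_V$ and that $\alpha(\tau)=0$. So $G_1$ belongs to the Borel set $Y_V=\{G_1\in\mathbb R^{m\times m}:\alpha(\tau)=0\}$.

The invertible linear map $G_1\mapsto G_1\operatorname{diag}(e^{r\tau})$ adds $r$ to $\alpha(\tau)$. The images of $Y_V$ under these maps, $r\in\mathbb R$, are therefore pairwise disjoint. There cannot be uncountably many disjoint sets of positive measure, so $Y_V$ has measure zero. There are countably many $V$, and 3) follows. ∎

### B. Proof of Theorem III.2

The equivalence of (a) and (b) follows from Theorem III.1, and (c) clearly implies (d).

*Proof that (b) implies (c).* It suffices to find $\delta$ for a single cone $V_+\subset\mathcal S$. This cone contains a point with $V(\tau)=V$, so Lemma II.2 gives $2\kappa:=\min_{T_V}|P|>0$. For each $\tau\in V_+$, the same lemma shows that $1/P(e^{-s\tau})$ is bounded and holomorphic for $\operatorname{Re}s\ge0$. By the maximum principle in a half-plane,

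$$
|P(e^{-s\tau})|\ge2\kappa\qquad\text{for all }\tau\in V_+\text{ and }\operatorname{Re}s\ge0 .
$$

If $-\nu\le\operatorname{Re}s\le0$ and $|\tau|_1\le\delta$, then $e^{-s\tau}$ is within distance $e^{\nu\delta}-1$ of $T_V$ in the maximum norm. For small $\delta$, we thus have $|P(e^{-s\tau})|\ge\kappa$ on the whole half-plane $\operatorname{Re}s\ge-\nu$.

With this uniform bound, we can conclude as in [4]. By Cramer's rule, $H(e^{-s\tau})$ is uniformly bounded for these $s$ and $\tau$. By (4), a pole of (1) with $\operatorname{Re}s\ge-\nu$ is an eigenvalue of $A+H(e^{-s\tau})$, so it lies in a compact subset of this half-plane that does not depend on $\tau$. On that set, $\det(sI_n-A-H(e^{-s\tau}))$ converges uniformly, as $\tau\to0$, to $\det(sI_n-A-H(\mathbf 1))$, which has no zero there. Reducing $\delta$ gives (c). ∎

*Proof that (d) implies (a).* Suppose that $\mathcal S$ is not closed. Then some cone $C_j=V_+$ meets $\mathcal S$ without being contained in it. By Lemma III.5, $P(e^{-i\theta})=0$ for some $\theta\in V$. Adding $2\pi$ times a large integer vector of $V_+$, we may assume that $\theta\in V_+$.

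Let $E(\sigma)=\operatorname{diag}(e^{-\sigma\theta})$. The determinant of $E(\sigma)(I_m-G_1E(\sigma))^{-1}$ has a pole at $\sigma=i$. Hence so does some entry $(k,l)$ of this matrix, say of order $q\ge1$. Take $n=1$, $B=\pm e_k^T$, and $G_2=e_l$, where $e_k,e_l$ are canonical basis vectors. Then $h(\sigma)=H(e^{-\sigma\theta})$ satisfies

$$
h(i+\xi)=\gamma\xi^{-q}(1+O(\xi)),\qquad\gamma\ne0,
$$

and changing the sign of $B$ changes the sign of $\gamma$.

By (4), for small $\xi\neq0$, the number $s=(i+\xi)/\varepsilon$ is a pole of (1) with $\tau=\varepsilon\theta$ if

$$
\varepsilon=\frac{i+\xi}{A+h(i+\xi)}=\frac i\gamma\,\xi^q(1+O(\xi)).\tag{8}
$$

For each $\xi_0$ with $\xi_0^q=-i\gamma$, equation (8) has a solution $\xi=\varepsilon^{1/q}\xi_0+O(\varepsilon^{2/q})$. Allowing both signs of $B$, the number $\xi_0$ ranges over all $2q$-th roots of $-\gamma^2$. One of these has positive real part, unless $q=1$ and $\gamma$ is real.

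In that remaining case, choose the sign so that $\gamma>0$, and write $h(i+\xi)=\gamma/\xi+h_0+O(\xi)$. Equation (8) becomes $(i+\xi)\xi=\varepsilon\big(\gamma+(A+h_0)\xi+O(\xi^2)\big)$. Its solution is

$$
\xi=-i\gamma\varepsilon-\big(i\gamma^2+\gamma(A+h_0)\big)\varepsilon^2+O(\varepsilon^3),\tag{9}
$$

which has positive real part for small $\varepsilon$ if $A+\operatorname{Re}h_0<0$.

In every case, we can fix $A$ so negative that (2) is exponentially stable and (1), with $\tau=\varepsilon\theta$, has a pole with positive real part for all small $\varepsilon>0$. By Hurwitz's theorem, such a pole persists for $\tau$ near $\varepsilon\theta$. Since $\mathcal S\cap V_+$ is dense in $V_+$, system (1) is unstable for arbitrarily small $\tau\in\mathcal S$. Thus (d) fails. ∎

### C. Proof of Theorem III.4

*Step 1: computing the cones.* By assertion 1) of Lemma III.5, the condition $\mathfrak m(V)=0$ is a first-order sentence over the reals with algebraic coefficients. It is therefore decidable by Tarski's theorem.

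If it fails, enumerate the integers $j\ge2$ and the products of nondegenerate arcs $X\subset\mathbb T^d$ whose endpoints are roots of unity. Stop when Tarski's algorithm confirms that $P(u^Ut^a)$ has a root with $|t|\le1-1/j$ for every $u\in X$. The search terminates by Hurwitz's theorem, and (6) gives $\mathfrak m(V)\ge|X|/j$. From this value of $\mu$, one computes $\eta$, a Lipschitz constant for $\varphi$, and $K$ in Lemma III.6. The construction of the cones $C_j$ is thus effective.

*Step 2: roots of unity.* Compute the cosets given by (R3). Consider one of them, $\{w^L=e^{2\pi ir}\}$ with $r\in\mathbb Q^k$, and let $N$ be a common denominator of the entries of $r$. We have $r\notin\mathbb Z^k$, because $P(\mathbf 1)\ne0$. The circle $T_a$ meets the coset if and only if $t^{La}=e^{2\pi ir}$ for some $t\in\mathbb T$. This is impossible if $La=0$.

If $La\ne0$, let $v=La/\gcd(La)$. The condition becomes $t^v=e^{2\pi ir}$ for some $t\in\mathbb T$. As $v$ is primitive, this forces $t^N=1$. So $T_a$ meets the coset if and only if

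$$
Nr\in\mathbb Zv+N\mathbb Z^k.\tag{10}
$$

This depends only on $v$ modulo $N$. Listing the cosets and the residues $v$ that satisfy (10), we obtain conditions (5) which hold exactly when $T_a$ misses all the cosets. They are necessary for $a\in\mathcal S$, and they imply that $P(t^a)$ vanishes at no root of unity.

*Step 3: other roots of modulus one.* Start with $V_+=C_j$, for each $j$ in turn. If $F_V$ and $F_V^*$ are not coprime, discard $V_+$, which misses $\mathcal S$ by Lemma III.7.

Otherwise, apply (R2) to this pair. For $a=Ub$, every root $t\in\mathbb T$ of $P(t^a)$ is a common root of $F_V(t^b)$ and $F_V^*(t^b)$. Hence, for integer $a\in V_+$ outside finitely many computable rational hyperplanes of $V$, all these roots are roots of unity. By Lemma III.5 and Step 2, such an $a$ belongs to $\mathcal S$ if and only if (5) holds.

Add the complement of these hyperplanes in $V_+$ to $\mathcal G$, and repeat the procedure in each hyperplane that meets $\mathbb R^m_+$. Dimensions decrease, so the procedure terminates and gives the stated description of $\mathcal S\cap\mathbb Z^m$.

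*Step 4: decidability.* With the notation of Step 2, let $\mathcal R$ be the finite set of vectors $v\in\{0,\dots,N-1\}^k$ that satisfy $\gcd(v_1,\dots,v_k,N)=1$ and violate (10). We claim that $T_a$ misses the coset if and only if $La=0$ or there are $v\in\mathcal R$ and an integer $g\ge1$ such that

$$
Ng\ \text{ divides }\ (La)_l-gv_l,\qquad l=1,\dots,k.\tag{11}
$$

For necessity, take $g=\gcd(La)$. Conversely, if $La\ne0$ and (11) holds, then $La/g$ is an integer vector congruent to $v$ modulo $N$, so its gcd is coprime to $N$. Therefore $La/\gcd(La)$ and $v$ generate the same subgroup modulo $N$, and (10) fails for both.

It follows that the existence of an integer point in $\mathcal S\cap C_j$ is a finite disjunction of problems covered by (R4). We can thus decide which cones $C_j$ meet $\mathcal S$, and in particular whether $\mathcal S$ is nonempty. By Lemmas III.5 and III.7, $\mathcal S$ is closed if and only if $P$ has no zero on $T_V$ for each of these cones $V_+$. Tarski's algorithm decides this. ∎

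## IV. COMPARISON WITH KNOWN STABILITY CRITERIA

The usual criteria are expressed through

$$
\rho_0(G_1)=\max_{\zeta\in\mathbb T^m}\rho(G_1\operatorname{diag}\zeta),\qquad \rho_2(G_1)=\inf_D\|DG_1D^{-1}\|_2,
$$

where $D$ ranges over the positive diagonal matrices. The Lyapunov condition of [2] is equivalent to $\rho_2(G_1)<1$, as shown in [4]. One has $\rho_0\le\rho_2$, with equality for $m\le5$ [17]. The Hale–Silkowski criterion reads as follows.

**Theorem IV.1** ([6, Chapter 9, Theorem 6.1]). *If $\rho_0(G_1)<1$, then $\mathcal S=\mathbb R^m_+$. Otherwise, the entries of every $\tau\in\mathcal S$ are rationally dependent.*

This leaves infinitely many possible dependence relations. Michiels et al. [18] characterize the stability that persists under perturbations respecting a *prescribed* set of relations. Our results determine which relations have to be considered.

Indeed, Lemma III.5 with $a=\mathbf 1$ shows that $\mathfrak m(\mathbb R^m)=0$ if and only if $\rho_0(G_1)\le1$. So, whenever $\rho_0(G_1)>1$, the set $\mathcal S$ lies in finitely many rational hyperplanes, and $\alpha(\tau)\ge c/|\tau|_1$ outside them. For $m\le5$, this applies to every matrix with $\rho_2(G_1)>1$. It then locates all the cases in which [4] improves on [2].

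The theorem of [4] gives a threshold on each ray of $\mathcal S$ separately. Theorem III.2 characterizes the matrices for which these thresholds can always be chosen uniformly. It plays a role similar to that of the $D$-stability conditions of Khalil and Kokotović [19] for ODEs with several small parameters.

Arithmetic stability conditions are known for particular systems. Examples are Bohl's root count for trinomials [20] and the stabilization of a string by delays that are even multiples of its travel time [21]. To our knowledge, Theorem III.4 is the first description of this kind for arbitrary algebraic boundary matrices.

## V. ILLUSTRATION WITH TWO TRANSPORT EQUATIONS

For $m=2$, the set $\mathcal S$ can be read off from the four numbers $P(\pm1,\pm1)$. When $\det G_1=0$, the polynomials below have at most three terms, which is the setting of [20].

**Proposition V.1.** *Let $m=2$.*

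1. *If the four numbers $P(\pm1,\pm1)$ are positive, then $\mathcal S=\mathbb R^2_+$.*
2. *Suppose that exactly one of them, $P(\sigma)$, is nonpositive, and that $\sigma\neq\mathbf 1$. Set $c_0=-P(\sigma)$, $c_1=P(-\sigma_1,\sigma_2)$, $c_2=P(\sigma_1,-\sigma_2)$, $c_3=P(-\sigma)$, and*
$$
\beta_1=2\arctan\sqrt{\frac{c_0c_2}{c_1c_3}},\qquad\beta_2=2\arctan\sqrt{\frac{c_0c_1}{c_2c_3}} .
$$
*Then $\mathcal S$ consists of the rays through the primitive vectors $a\in\mathbb R^2_+\cap\mathbb Z^2$ such that $(-1)^a\ne\sigma$ and $a_2\beta_1+a_1\beta_2<\pi$.*
3. *In all other cases, $\mathcal S$ is empty.*

*Proof.* Write $P=f(w_2)+w_1g(w_2)$, with $f,g$ real and affine. On $\mathbb T$, the function $|f|^2-|g|^2$ is affine in $\operatorname{Re}w_2$, and it equals $P(1,w_2)P(-1,w_2)$ at $w_2=\pm1$. In case 1), we get $|g|<|f|$ on $\mathbb T$. Also $f(\pm1)>0$, so $f$ has no zero in the closed unit disk. By the maximum principle, $P$ has no zero in the closed unit bidisk, which proves 1).

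If a primitive vector $a$ belongs to $\mathcal S$, then $P(t^a)>0$ on $[-1,1]$. Hence $P(\mathbf 1)>0$ and $P((-1)^a)>0$. To prove 3), it remains to exclude the case where exactly two of the three values other than $P(\mathbf 1)$ are nonpositive. If they are $P(1,-1)$ and $P(-1,1)$, then $\det G_1\ge1$, so $P(t^a)$ has a root in the closed unit disk. Otherwise we may assume, by symmetry, that they are $P(-1,\pm1)$. Then $|f|\le|g|$ on $\mathbb T$. The function $(f-w_1g)/P$, evaluated at $w=t^a$, would be holomorphic on the closed disk, have nonpositive real part on $\mathbb T$, and equal $1$ at $t=0$. This is impossible.

For 2), set $v=\sigma w$. Then

$$
4P=-c_0(1+v_1)(1+v_2)+c_1(1-v_1)(1+v_2)+c_2(1+v_1)(1-v_2)+c_3(1-v_1)(1-v_2).
$$

Keep $c_1,c_2,c_3$ fixed and regard $c_0$ as a real parameter. For $c_0<0$, the argument for 1) shows that there is no zero in the closed bidisk. For every $c_0$, the zeros on $\mathbb T^2$ have $v_1,v_2\ne-1$. With $u_j=(1-v_j)/(1+v_j)$, they are given by

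$$
c_0=c_1u_1+c_2u_2+c_3u_1u_2.\tag{12}
$$

The $u_j$ are imaginary there, so for $c_0\ge0$ these zeros are $v=(e^{i\beta_1},e^{-i\beta_2})$ and its conjugate. By Lemma II.2, irrational ratios are therefore not stabilizing.

Let $a$ be primitive with $(-1)^a\ne\sigma$, a condition we have seen to be necessary. Then $\sigma$ does not lie on $T_a=\{w\in\mathbb T^2:w_1^{a_2}=w_2^{a_1}\}$, so $\sigma_1^{a_2}\sigma_2^{a_1}=-1$. It follows that $P(t^a)$ has a root on $\mathbb T$ exactly when $c_0\geq0$ and $a_2\beta_1+a_1\beta_2\in\pi+2\pi\mathbb Z$.

At such a root $t=e^{-s}$, the derivatives $u_j'=du_j/ds=2a_jv_j/(1+v_j)^2$ are positive. By (12), $\operatorname{Re}(dc_0/ds)=c_1u_1'+c_2u_2'>0$. The root is thus simple, and it enters the unit disk as $c_0$ increases. Stability is lost at the first crossing and never recovered. Since $a_2\beta_1+a_1\beta_2$ increases from $0$ with $c_0\geq0$, this proves 2). ∎

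**Example V.2.** The example of [4] has

$$
G_1=\begin{bmatrix}1&-2\\ \tfrac14&-\tfrac12\end{bmatrix},\qquad P(w)=1-w_1+\tfrac12w_2 .
$$

Here $\sigma=(1,-1)$, $\beta_1=\arccos\frac78\approx0.505$, and $\beta_2=\arccos\frac14\approx1.318$. The parity condition says that $a_1$ is odd, and the inequality leaves $a=(1,1)$, $(1,2)$, and $(1,3)$. Thus, if (2) is exponentially stable and both transit times are small enough, (1) is exponentially stable if and only if $\lambda_1/\lambda_2\in\{1,2,3\}$.

**Example V.3.** Let all four entries of $G_1$ equal $-\kappa$, with $\kappa\ge\frac12$, so that $P(w)=1+\kappa(w_1+w_2)$. A primitive vector $a$ is stabilizing if and only if

$$
a_1+a_2\text{ is odd}\qquad\text{and}\qquad(a_1+a_2)\arccos\frac1{2\kappa}<\pi .
$$

The number of rays tends to infinity as $\kappa\downarrow\frac12$. Hence the number of cones in Theorem III.1 cannot be bounded in terms of $m$.

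For $\kappa=\frac12$, only the parity condition remains, and $\mathcal S$ is dense but not closed. Take $A=0$, $B=[\,-1\ \ 0\,]$, and $G_2=[\,1\ \ 1\,]^T$. Then $H(w)=-w_1/P(w)$, and (2) reads $\dot{\bar z}=-\bar z/2$. For each fixed $j\geq1$, system (1) with $\tau=\varepsilon\pi(1,1+1/j)$ is exponentially stable for small $\varepsilon$, by [4]. On the other hand, $\theta=(\pi,\pi)$ gives $h(i+\xi)=1/(e^{\pi\xi}-1)$, so (9) holds with $\gamma=1/\pi$ and $h_0=-\frac12$. For each fixed small $\varepsilon$, the system is therefore unstable for all large $j$.

## VI. CONCLUSION

For almost every boundary matrix, the speeds that stabilize the boundary-layer system of (1) are described by finitely many integer relations among the transit times. For each coupling with a stable reduced order system, one singular perturbation threshold then serves for all of them. This uniformity fails for some coupling exactly when the stabilizing set is not closed. For algebraic matrices, congruences complete the description of the commensurate speeds, and the existence of stabilizing speeds is decidable. For exceptional matrices with $m\ge3$, we have not obtained a finite description of the stabilizing speeds that are only partially commensurate, and we have not estimated the complexity of the algorithm.
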